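\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage{cite}
\usepackage{dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{define}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Any}{Any}
\DeclareMathOperator{\All}{All}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathds{1}}

\newenvironment{proof}{\noindent{\it Proof :~}}{\hfill$\diamondsuit$\medskip}

\begin{document}

\title{Designing clock-dependent $L_1/\ell_1$ interval observers in the coordinates of a linear impulsive system is PSPACE-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lower bounds are obtained for the design of clock-dependent interval observers for linear impulsive systems, a problem for which convex sufficient conditions are known. For every fixed rational range dwell-time $[1,T]$, it is PSPACE-hard to distinguish the systems for which these conditions certify a hybrid $L_1/\ell_1$-gain of at most $3$ from those for which no time-varying observer gain is stabilizing. Under minimum dwell-time, it is PSPACE-hard to compute the logarithm of the optimal $L_1/\ell_1$-gain to within $1$. We also construct systems with $O(m)$ states and $O(m^2)$-bit coefficients for which the range dwell-time conditions are feasible, but every stabilizing clock-dependent gain oscillates at least $2^{m-2}$ times. Polynomial relaxations therefore need a degree that is exponential in the dimension. The results concern observers written in the coordinates of the system, with or without a splitting into positive and negative parts, and do not depend on a choice of Lyapunov function. Coefficients are encoded in binary, and the hard systems are stiff.
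\end{abstract}

\section{Introduction}

An interval observer encloses the state of a disturbed system between two computed trajectories \cite{Gouze:00}. The enclosure is usually guaranteed by making the error dynamics positive. This can be done through the observer gain alone \cite{Briat:16}, by splitting the error matrix into a positive and a negative part \cite{Cacace:15,Raissi:18}, or after a change of coordinates \cite{Mazenc:11,Dinh:25}. For time-invariant systems, the first approach leads to a finite linear program \cite{Briat:16}. Impulsive systems have been treated in \cite{Briat:17ifac,Briat:18,Degue:21}, among others.

Building on \cite{Briat:17,Briat:17ifac}, Briat \cite{Briat:18} lets the observer gain depend on the time elapsed since the last impulse. He obtains design conditions which bound the hybrid $L_1/\ell_1$-gain under range or minimum dwell-time. They form an infinite-dimensional linear program whose unknowns are functions of one scalar variable, and polynomials of degree at most four suffice in his examples. The method has been extended to delays \cite{Briat:18b} and to $L_\infty\times\ell_\infty$ performance \cite{Briat:20}. Three ways of reducing its conservatism are proposed in \cite[Sections 3.2 and 5]{Briat:18}: richer observer structures such as splittings, changes of variables, and Lyapunov functions of higher degree.

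We know of no earlier complexity lower bound for this design problem. The classical NP-hardness results in control design concern nonconvex problems \cite{Blondel:97}, and the bounds in \cite{Ahmadi:16} concern the dependence of a Lyapunov function on the state. Finite-horizon Markov decision processes are closer. Exact questions about them are EXPTIME-complete in discrete time \cite{Balaji:19} and at least as hard as the bounded continuous Skolem problem in continuous time \cite{Majumdar:20}, but these results come without a constant margin. The closest work is that of Fearnley, Ibsen-Jensen and Savani \cite{Fearnley:20}. They prove that one-clock priced timed games are PSPACE-hard and that exponentially accurate strategies may need exponentially many changes.

This paper gives two limits on how far the approach of \cite{Briat:18} can be improved. The first is computational. For systems with binary-encoded coefficients, any sound test for the existence of an observer under range dwell-time is PSPACE-hard if it is no more conservative than the one in \cite{Briat:18} (Theorem \ref{th:range}). This includes the convex conditions themselves. Under minimum dwell-time, approximating the logarithm of the optimal $L_1/\ell_1$-gain is PSPACE-hard as well (Theorem \ref{th:min}). The second limit is unconditional: the observer gain may have to oscillate a number of times that is exponential in the dimension (Theorem \ref{th:osc}). Both limits persist with splittings and with arbitrary Lyapunov functions. Changes of coordinates are not covered. The hard systems are stiff but structurally simple: they are positive, the flow matrix is triangular, the jump matrix has entries in $\{0,1\}$, and each sensor measures the difference of two states.

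From \cite{Fearnley:20} we borrow the ideas of enumerating Boolean assignments along the time axis and of evaluating quantifiers with slowly decaying signals. Their reduction does not carry over directly. In logarithmic coordinates, an edge cost $c$ corresponds to a matrix entry $e^c$, and a sum approximates a maximum only up to $\log 2$. Their exponentially small cost differences would thus have to be magnified, which produces entries with exponentially many bits. The construction below needs only large rates and large initial values, and the impulsive system generates the latter by itself during the preceding dwell-time interval.

\medskip
\noindent\textbf{Notations.} Inequalities, minima and exponentials of vectors are componentwise. We write $\one$ for the vector of ones, $b_i$ for the $i$-th standard basis vector and $\col$ for vertical stacking. A square matrix is Metzler if its off-diagonal entries are nonnegative. The matrix $\lceil G\rceil$ is obtained from $G$ by replacing each off-diagonal entry by its absolute value. Logarithms are natural, and rational numbers are encoded in binary.

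\noindent\textbf{Outline.} Section \ref{sec:prelim} recalls the design conditions and relates observers to a class of piecewise linear networks. Section \ref{sec:bool} shows that these networks evaluate quantified Boolean formulas. The lower bounds are proved in Section \ref{sec:main}.

\section{Preliminaries on clock-dependent interval observers}\label{sec:prelim}

\subsection{Observers and design conditions}

Since we are proving lower bounds, it is enough to consider the following subclass of the systems in \cite{Briat:18}:
\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t),\qquad x(t_k^+)=Jx(t_k)+Ew(k)\quad(k\ge1),\qquad y(t)=Cx(t).
\end{equation}
Here $x\in\mathbb{R}^n$, $J\ge0$, $E\ge0$, and the scalar disturbance has known bounds $w^-(k)\le w(k)\le w^+(k)$. There is no continuous-time disturbance and no discrete-time measurement. We set $t_0=0$. The dwell-times $t_{k+1}-t_k$ lie in $[1,T]$ in the range dwell-time case, where $T\ge1$ is a fixed rational number, and in $[1,\infty)$ in the minimum dwell-time case.

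Let $L(t)$ be a locally integrable gain, which may depend on the whole sequence of impulse times. Write $A-L(t)C=G^\oplus(t)-G^\ominus(t)$, where $G^\ominus\ge0$ collects the negative parts of the off-diagonal entries. We consider the interval observers
\begin{equation}\label{eq:obs}
\dot x^\pm=G^\oplus x^\pm-G^\ominus x^\mp+Ly,\qquad x^\pm(t_k^+)=Jx^\pm(t_k)+Ew^\pm(k).
\end{equation}
The width $z:=x^+-x^-$ of the enclosure satisfies
\begin{equation}\label{eq:width}
\dot z=\lceil A-L(t)C\rceil z,\qquad z(t_k^+)=Jz(t_k)+E\omega(k),\qquad \omega:=w^+-w^-.
\end{equation}
When $A-L(t)C$ is Metzler, \eqref{eq:obs} is the observer of \cite{Briat:18} and \eqref{eq:width} is its error dynamics.

The gain $L$ is \emph{clock-dependent} if it is a function of $\tau=t-t_k$ on $(t_k,t_{k+1}]$, the same for all $k$. It is \emph{stabilizing} if \eqref{eq:width} with $\omega\equiv0$ is asymptotically stable for all admissible dwell-times. Given a weight $M\ge0$, the \emph{$L_1/\ell_1$-gain} of the observer is the supremum of
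\[
\frac{\int_0^\infty\one^TMz(t)\,dt+\sum_{k\ge1}\one^TMz(t_k)}{\sum_{k\ge1}\omega(k)}
\]
over all admissible dwell-times and all summable $\omega\ge0$, $\omega\not\equiv0$, with $z(0)=0$.

The conditions of \cite[Sections 3.2 and 3.3]{Briat:18} are linear in a diagonal matrix function $X(\tau)\succ0$ and a matrix function $U(\tau)$. We state them in terms of $\zeta=X\one$ and $L=X^{-1}U$, with the weight $M$ included in both cases.

\begin{define}\label{def:cond}
The \emph{range dwell-time conditions} hold with $\gamma>0$ if there are a differentiable $\zeta:[0,T]\to\mathbb{R}^n_{>0}$ and a bounded measurable $L(\cdot)$ such that $A-L(\tau)C$ is Metzler and
\begin{subequations}\label{eq:cond}
\begin{align}
\dot\zeta(\tau)^T+\zeta(\tau)^T(A-L(\tau)C)+\one^TM&\le0,\label{eq:flow}\\
\zeta(0)^TJ+\one^TM&<\zeta(\theta)^T,\label{eq:jump}\\
\zeta(0)^TE&\le\gamma\label{eq:gamma}
\end{align}
\end{subequations}
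for all $\tau\in[0,T]$ and $\theta\in[1,T]$. The \emph{minimum dwell-time conditions} are the same conditions with $T=1$, together with
\begin{equation}\label{eq:frozen}
\zeta(1)^T(A-L(1)C)+\one^TM<0.
\end{equation}
In this case $\zeta$ and $L$ are kept constant for $\tau\ge1$.
\end{define}

Under either set of conditions, $V=\zeta(\tau)^Tz$ satisfies $\dot V\le-\one^TMz$ during the flow. At the jumps it satisfies $V^+\le\kappa V-\one^TMz+\gamma\omega$ for some $\kappa<1$. Hence $L$ is stabilizing and the $L_1/\ell_1$-gain is at most $\gamma$, as in \cite{Briat:18}.

\subsection{Two positive systems whose difference is measured}

\begin{define}\label{def:net}
A \emph{network} consists of a vector $\beta\in\mathbb{Q}^N$ and two lower triangular Metzler matrices $A^0,A^1\in\mathbb{Q}^{N\times N}$, where the off-diagonal entries in the last row of $A^0$ are zero. Its \emph{value} is $v_N(1)$, where
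\begin{equation}\label{eq:net}
\dot v=\min\{A^0v,A^1v\},\qquad v(0)=e^\beta.
\end{equation}
\end{define}

Equation \eqref{eq:net} has the form of the Bellman equation of a continuous-time Markov decision process \cite{Miller:68}, without the constraint on the row sums. For $\ell\in[0,1]^N$, let
\[
A_\ell:=(I-\diag(\ell))A^0+\diag(\ell)A^1.
\]
This matrix is Metzler and $\min\{A^0v,A^1v\}\le A_\ell v$. Along any continuous trajectory, equality holds for some measurable $\ell(\cdot)$.

Consider now the flow matrix $\diag(A^0,A^1)$, the output matrix $[\,I\ \ {-I}\,]$ and an arbitrary integrable gain $\col(L^0,-L^1)$. The width $z=\col(z^0,z^1)$ obeys
\begin{equation}\label{eq:twin}
\dot z=\left\lceil\begin{pmatrix}A^0-L^0&L^0\\ L^1&A^1-L^1\end{pmatrix}\right\rceil z.
\end{equation}
The next result says that no gain does better than the network.

\begin{lemma}\label{lem:twin}
Let $z$ solve \eqref{eq:twin} with $z^0(0),z^1(0)\ge e^\beta$, and let $\underline z:=\min\{z^0,z^1\}$. Then, almost everywhere and for $a\in\{0,1\}$,
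\begin{equation}\label{eq:row}
\dot z^a_i\ge A^a_{ii}z^a_i+\sum_{j\ne i}A^a_{ij}\underline z_j+|L^a_{ii}|\,(z_i^{1-a}-z^a_i).
\end{equation}
Moreover, $\dot{\underline z}\ge\min\{A^0\underline z,A^1\underline z\}$ almost everywhere, and $\underline z\ge v$.
\end{lemma}
\begin{proof}
We have $z\ge0$. For $j\ne i$, the triangle inequality gives
\[
|A^a_{ij}-L^a_{ij}|z^a_j+|L^a_{ij}|z^{1-a}_j\ge A^a_{ij}\underline z_j.
\]
Together with $-L^a_{ii}\ge-|L^a_{ii}|$, this proves \eqref{eq:row}. At almost every time, $\dot{\underline z}_i=\dot z^a_i$ for an index $a$ attaining the minimum. For that index, the last term in \eqref{eq:row} is nonnegative, which proves the second claim. Thus $\dot{\underline z}\ge A_{\ell(t)}\underline z$ for some measurable $\ell$, whereas $\dot v\le A_{\ell(t)}v$. Since $A_{\ell(t)}$ is Metzler, $\underline z-v$ remains nonnegative.
\end{proof}

We call a pair $(L^0,L^1)$, defined on $[0,1]$, \emph{amplifying} if $z^0(0),z^1(0)\ge e^\beta$ implies $z^0_N(1)\ge e^3$ in \eqref{eq:twin}. By Lemma \ref{lem:twin}, every pair is amplifying when the value of the network is at least $e^3$.

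\section{Boolean computations with networks}\label{sec:bool}

In this section, time ranges over $[-W,2^m]$, where $m$ and $W$ are positive integers, and all statements refer to times in this interval. A \emph{signal} is a positive continuous function. It is \emph{$h$-high} at $t$ if its value is at least $e^h$, and \emph{$h$-low} if its value is at most $e^{-h}$.

\subsection{Four gates}

A gate maps input signals $f,g$ to the solution $v$, with $v(-W)=1$, of one of the equations
\[
\begin{array}{llll}
\mathsf{AND}:&\dot v=R(\min\{f,g\}-v),\quad&\mathsf{H}^+:&\dot v=r(\min\{f,e^h\}-v),\\[1mm]
\mathsf{OR}:&\dot v=R\big(\tfrac12(f+g)-v\big),&\mathsf{H}^-:&\dot v=\min\big\{rv,\ R\big(\tfrac12(f+e^{-h})-v\big)\big\}.
\end{array}
\]
The hold gates $\mathsf{H}^\pm$ have a \emph{level} $h>0$, a \emph{delay} $d>0$ and the rate $r:=h/d$. The output of a gate never exceeds the maximum of $1$ and the suprema of its inputs, and the output of $\mathsf{H}^+$ never exceeds $e^h$.

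\begin{lemma}\label{lem:gates}
Assume that the inputs are at most $e^B$, that $2<h\le B$ and that $R\delta\ge2B$. For the hold gates, assume also that $\delta\le d$, $r\le R$ and $h':=r\delta-2>0$.
\begin{enumerate}[(a)]
\item Suppose that each of $f,g$ is $h$-high throughout $[t-\delta,t]$ or $h$-low throughout it. Then the output of $\mathsf{AND}$ (resp.\ $\mathsf{OR}$) is $(h-2)$-high at $t$ if both inputs are high (resp.\ at least one is), and it is $(h-2)$-low otherwise.
\item If $f$ is $h$-high on $[t-\delta,t]$, then the output of $\mathsf{H}^+$ is $h'$-high on $[t,t+d-\delta]$. If $f$ is $h$-low on $[t-d-\delta,t]$, then this output is $h'$-low at $t$.
\item Statement (b) holds for $\mathsf{H}^-$ with ``high'' and ``low'' interchanged.
\end{enumerate}
The conclusions that an output is high do not need the bound $e^B$ on the inputs.
\end{lemma}
\begin{proof}
We use $4<e^2$ and $r\delta\le h$ throughout.

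(a) In the high case, $v(t)\ge\frac12e^h(1-e^{-R\delta})\ge e^h/4$. In the low case, $v(t)\le e^{-h}+e^{B-R\delta}\le2e^{-h}$.

(b) In the high case, $v(t)\ge e^h(1-e^{-r\delta})\ge e^h/2$. Since $\dot v\ge-rv$, we get $v\ge e^{h-r(d-\delta)}/2=e^{r\delta}/2$ on $[t,t+d-\delta]$. In the low case, the bound $v\le e^h$ gives $v(t)\le e^{-h}+e^{h-r(d+\delta)}\le2e^{-r\delta}$.

(c) If $f$ is $h$-low on $[t-\delta,t]$, then $v(t)\le2e^{-h}$ as in (a). Since $\dot v\le rv$, we get $v\le2e^{-r\delta}$ on $[t,t+d-\delta]$. For the other statement, note that $v\ge e^{-h}/2$ at all times, because the right-hand side is positive when $0<v\le e^{-h}/2$. While $f\ge e^h$ and $v\le e^h/4$, the second term of the minimum is at least $Rv\ge rv$, so that $\dot v=rv$. Hence, if $f$ is $h$-high on $[t-d-\delta,t]$, then
\[
v(t)\ge\min\{e^h/4,\ e^{-h+r(d+\delta)}/2\}\ge e^{r\delta}/4.
\]
This proves the result.
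\end{proof}

\subsection{Circuits acting on Boolean sequences}

We call $[k,k+1]$ the $k$-th \emph{slot}. A signal \emph{carries} a sequence $s:\mathbb{Z}\to\{0,1\}$ \emph{with accuracy $(\delta,h)$ from slot $k_0$} if, for all $k_0\le k<2^m$, it is $h$-high on $[k+\delta,k+1-\delta]$ when $s(k)=1$ and $h$-low there when $s(k)=0$. Nothing is required near the ends of the slots. The property is preserved when $\delta$ or $k_0$ is increased and when $h$ is decreased.

A \emph{circuit} is an acyclic composition of the pointwise operations $\wedge,\vee$ and of the window operations
\[
(\Any_ds)(k):=\max_{k-d\le i\le k}s(i),\qquad(\All_ds)(k):=\min_{k-d\le i\le k}s(i),\qquad d\in\{1,\dots,2^m\}.
\]
Its only inputs are the step sequence $c_m$, with $c_m(k)=1$ if and only if $k\ge0$, and its complement $\bar c_m$.

\begin{lemma}\label{lem:circuit}
Consider a circuit of depth $P\ge1$ and integers $h_P\ge4$ and $W\ge P2^m$. Let
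\[
\delta_j:=\frac{7^{j-P}}{28},\quad h_j:=h_P\left(\frac{2^{m+3}}{\delta_0}\right)^{P-j},\quad\nu:=\frac{h_0}{\delta_0},\quad B:=\nu(W+2^m),\quad R:=\frac{2B}{\delta_0}.
\]
Replace $c_m$ and $\bar c_m$ by the signals $e^{\nu t}$ and $e^{-\nu t}$. Then each operation can be replaced by at most two gates so that every sequence at depth $j$ is carried with accuracy $(\delta_j,h_j)$ from slot $-W+j2^m$. The output of each window operation is at most $e^{h_0}$, and the last gate of $\All_d$ is of type $\mathsf{H}^-$.
\end{lemma}
\begin{proof}
The claim holds at depth $0$ because $\nu\delta_0=h_0$. All signals are at most $e^B$. All levels used below are at most $h_0\le B$, and all rates $r$ are at most $\nu\le R$, so Lemma \ref{lem:gates} applies.

Consider an operation at depth $j+1$ and write $\delta=\delta_j$, $h=h_j$ and $k_0=-W+j2^m$. For $\wedge$ and $\vee$, the corresponding gate gives the accuracy $(2\delta,h-2)$, which is enough.

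For $\Any_ds$, we first remove possible spikes at the ends of the slots. To do so, we pass the signal through $\mathsf{H}^-$ with level $h$ and delay $4\delta$. Let $\bar h:=h/4-2$. By Lemma \ref{lem:gates}(c), for $i\ge k_0$ the resulting signal is
\begin{equation}\label{eq:clean}
\begin{array}{ll}
\bar h\text{-high on }[i+6\delta,\ i+1-\delta]&\text{if }s(i)=1,\\
\bar h\text{-low on }[i+2\delta,\ i+1+2\delta]&\text{if }s(i)=0.
\end{array}
\end{equation}
We then apply $\mathsf{H}^+$ with level $\bar h$ and delay $d$. Let $k\ge k_0+d$. If $s(i)=1$ for some $i\in[k-d,k]$, then the output is high on $[i+7\delta,i+1+d-2\delta]$. Otherwise the low intervals in \eqref{eq:clean} cover $[k-d+2\delta,k+1+2\delta]$, and the output is low on $[k+3\delta,k+1+2\delta]$. In both cases the interval obtained contains $[k+7\delta,k+1-7\delta]$, and the level is
\[
\frac{\bar h\delta}{d}-2\ge\frac{h_j\delta_0}{2^{m+2}}-4=2h_{j+1}-4\ge h_{j+1}.
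\]
For $\All_d$, we interchange $\mathsf{H}^+$ with $\mathsf{H}^-$, ``high'' with ``low'', and $1$ with $0$. Both constructions contain a gate $\mathsf{H}^+$, which gives the bound $e^{h_0}$.
\end{proof}

\begin{remark}\label{rem:net}
Regard the signals $e^{\pm\nu t}$ and the constants $e^{\pm h}$ as additional states, with equations $\dot v=\pm\nu v$ and $\dot v=0$. Every right-hand side is then the minimum of two, possibly equal, linear forms in the state itself and in earlier states, the latter with nonnegative coefficients. Every initial value is the exponential of a rational number. If the last gate is $\mathsf{H}^-$, we assign its form $rv$ to $A^0$. Mapping $[-W,2^m-\frac12]$ affinely onto $[0,1]$ then yields a network whose value is the last signal at time $2^m-\frac12$. The entries of $A^0$, $A^1$ and $\beta$ have $O(P(m+P)+\log h_P+\log W)$ bits.
\end{remark}

\subsection{A counter and quantified formulas}

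The following circuit doubles the frequency of a sequence $m$ times without using negation.

\begin{lemma}\label{lem:counter}
For $j=m,\dots,1$ and $d=2^{j-1}$, define
\[
c_{j-1}:=\All_dc_j\vee\All_d\bar c_j,\qquad\bar c_{j-1}:=\Any_dc_j\wedge\Any_d\bar c_j.
\]
Then $\bar c_j=1-c_j$ for all $j$. For $j<m$, $c_j(k)$ is the binary digit of weight $2^j$ of $k$ when $0\le k<2^m$, and $c_j(k)=1$ otherwise.
\end{lemma}
\begin{proof}
Say that $s$ changes at $k$ if $s(k)\ne s(k-1)$. Assume that $\bar c_j=1-c_j$ and that $c_j$ changes exactly at the multiples of $2^j$ in $[0,2^m)$. This is true for $j=m$. De Morgan's laws give $\bar c_{j-1}=1-c_{j-1}$. Moreover, $c_{j-1}(k)=0$ if and only if $c_j$ is not constant on $[k-d,k]$. This happens exactly when $k\in[k',k'+2^{j-1})$ for one of these multiples $k'$. Thus $c_{j-1}$ is as claimed, and it changes exactly at the multiples of $2^{j-1}$ in $[0,2^m)$.
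\end{proof}

\begin{proposition}\label{prop:qbf}
Given a quantified Boolean formula and an integer $h\ge4$ in binary, one can construct in polynomial time a network whose value is at least $e^h$ if the formula is true and at most $e^{-h}$ if it is false.
\end{proposition}
\begin{proof}
Write the formula as $Q_{m-1}u_{m-1}\cdots Q_0u_0\,\varphi(u_0,\dots,u_{m-1})$, with negations applied only to variables. After adding a dummy variable, we may assume that $Q_{m-1}=\forall$. Let $q_0$ be the sequence obtained by substituting $c_j$ for $u_j$ and $\bar c_j$ for $\neg u_j$ in $\varphi$. For $0\le j<m$, let
\[
q_{j+1}:=\begin{cases}\Any_{2^j}(q_j\wedge c_0\wedge\dots\wedge c_{j-1})&\text{if }Q_j=\exists,\\
\All_{2^j}(q_j\vee\bar c_0\vee\dots\vee\bar c_{j-1})&\text{if }Q_j=\forall.\end{cases}
\]
We claim that if $0\le k<2^m$ and $k\equiv-1\pmod{2^j}$, then $q_j(k)$ is the truth value of $Q_{j-1}u_{j-1}\cdots Q_0u_0\,\varphi$ when $u_j,\dots,u_{m-1}$ are the corresponding digits of $k$. This holds for $j=0$ by Lemma \ref{lem:counter}.

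Let now $k\equiv-1\pmod{2^{j+1}}$. The window $[k-2^j,k]$ lies in $[0,2^m)$. The terms $c_0,\dots,c_{j-1}$, or their complements, neutralize all its indices except those congruent to $-1$ modulo $2^j$. These are $k-2^j$ and $k$, which differ only in the digit of weight $2^j$. The claim follows by induction.

Hence $q_m(2^m-1)$ is the truth value of the formula. The circuit has polynomial size and ends with $\All_{2^{m-1}}$. We conclude by Lemma \ref{lem:circuit}, with $h_P=h$ and $W=P2^m$, and Remark \ref{rem:net}.
\end{proof}

\section{Lower bounds for the interval observation of linear impulsive systems}\label{sec:main}

\subsection{Proposed systems}

The entries of $e^\beta$ are too large or too small to be written in a system matrix, so we let the system produce them. Fix a network, let $K$ be the sum of the absolute values of all the entries of $A^0$ and $A^1$, and let $\sigma$ be the least integer exceeding $2K+\|\beta\|_\infty$. We use the state $\col(p_0,p,x^0,x^1)\in\mathbb{R}^{1+3N}$ and the flow
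\begin{equation}\label{eq:hard}
\dot p_0=-p_0,\qquad\dot p=\diag(\alpha)p,\qquad\dot x^a=(A^a-\sigma I)x^a\quad(a=0,1),\qquad y=x^0-x^1.
\end{equation}
The weight $M$ is the coordinate projection onto $p_0$. Two systems of the form \eqref{eq:sys} are obtained from the following choices of $\alpha$ and of the jumps:
\[
\begin{array}{lllll}
\Sigma_R:&\alpha=(\beta+\sigma\one)/T>0,\ &x^0,x^1\leftarrow p,\ &p\leftarrow(x^0_N+w)\one,\ &p_0\leftarrow x^0_N+w,\\[1mm]
\Sigma_M:&\alpha=\beta-\sigma\one<0,&x^0,x^1\leftarrow p,&p\leftarrow w\one,&p_0\leftarrow x^0_N.
\end{array}
\]
In both, $A$ is triangular and Metzler, and $J$ and $E$ have entries in $\{0,1\}$. We partition the observer gain as $L=\col(L^p,L^0,-L^1)$, where $L^p$ has $N+1$ rows, and the width as $z=\col(z_{p_0},z_p,z^0,z^1)$.

The first result shows that the design conditions detect a small value of the network.

\begin{proposition}\label{prop:yes}
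Assume that the value of the network is at most $e^{-3}$. Then $\Sigma_R$ satisfies the range dwell-time conditions with $\gamma=3$, and $\Sigma_M$ satisfies the minimum dwell-time conditions with $\gamma=e^{-2\sigma}$. In both cases $\zeta$ can be taken of class $C^1$ and $L$ continuous.
\end{proposition}
\begin{proof}
\emph{An adjoint trajectory.} Let $\ell^*$ be measurable with $\dot v=A_{\ell^*}v$ on $[0,1]$. For small $\eps>0$, choose a smooth $\ell:[0,\infty)\to(0,1)^N$ which equals $\eps\one$ on $[1,\infty)$ and tends to $\ell^*$ in $L_1(0,1)$ as $\eps\to0$. Let $\lambda:=3(b_N+\eps\one)$. The assumption on the last row of $A^0$ gives
\[
\lambda^TA_{\eps\one}\le3(Kb_N^T+2\eps K\one^T)<\sigma\lambda^T.
\]
Thus $\eta:=(\sigma I-A_{\eps\one})^T\lambda$ is positive. Take a continuous function $\phi$ with values in $[0,1]$ which vanishes on $[0,1-\eps]$ and equals $1$ on $[1,\infty)$. Define $\xi$ by
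\[
\dot\xi+(A_\ell-\sigma I)^T\xi=-\phi\eta,\qquad\xi(1)=\lambda.
\]
This function is $C^1$ and equals $\lambda$ on $[1,\infty)$. It is positive, since in reversed time it solves a positive system with a nonnegative input. By Gronwall's inequality, it converges on $[0,1]$, as $\eps\to0$, to the solution of $\dot\xi+(A_{\ell^*}-\sigma I)^T\xi=0$ with $\xi(1)=3b_N$. For that solution, $e^{-\sigma\tau}\xi(\tau)^Tv(\tau)$ is constant. Therefore
\begin{equation}\label{eq:limit}
\xi(0)^Te^\beta\longrightarrow3e^{-\sigma}v_N(1)\qquad\text{as }\eps\to0.
\end{equation}

\emph{The gain and the flow inequality.} For the blocks $x^0$ and $x^1$, we take $\zeta^0_i:=(1-\ell_i)\xi_i$ and $\zeta^1_i:=\ell_i\xi_i$. The residuals $\rho^a:=\dot\zeta^a+(A^a-\sigma I)^T\zeta^a$ satisfy $\rho^0+\rho^1=-\phi\eta$. With $\rho:=(\rho^0-\rho^1)/2$, define
\[
L^p:=0,\qquad L^0:=\diag\left(\frac{\max\{\rho_i,0\}}{\zeta^0_i}\right),\qquad L^1:=\diag\left(\frac{\max\{-\rho_i,0\}}{\zeta^1_i}\right).
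\]
This gain is continuous and makes $A-LC$ Metzler. The two corresponding blocks of the left-hand side of \eqref{eq:flow} are the transposes of $\rho^0-\rho$ and $\rho^1+\rho$. Both vectors equal $-\phi\eta/2\le0$. At $\tau=1$ they are negative and $\dot\zeta^a(1)=0$, so these blocks also satisfy \eqref{eq:frozen}.

For the remaining states we take
\[
\zeta_{p_0}:=2,\qquad\zeta_{p,i}(\tau):=2\xi_i(0)e^{\alpha_i(T-\tau)},
\]
with $T=1$ for $\Sigma_M$. They satisfy \eqref{eq:flow}. For $\Sigma_M$ they also satisfy \eqref{eq:frozen}, since $\alpha<0$.

\emph{The jump inequalities.} The column of \eqref{eq:jump} associated with $p_0$ reads $1<2$. The column of $p_i$ reads $\xi_i(0)<\zeta_{p,i}(\theta)$, which holds because $\zeta_{p,i}(\theta)\ge2\xi_i(0)$ for both systems. Apart from the column of $x^0_N$, the other columns have a zero left-hand side. It remains to check that column and \eqref{eq:gamma}.

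For $\Sigma_R$, \eqref{eq:limit} gives $\one^T\zeta_p(0)\to6v_N(1)<1/2$. The two remaining inequalities are $2+\one^T\zeta_p(0)<3(1-\eps^2)$ and $2+\one^T\zeta_p(0)\le3$. For $\Sigma_M$, we have $\one^T\zeta_p(0)\to6e^{-2\sigma}v_N(1)<e^{-2\sigma}$, and the inequalities are $2<3(1-\eps^2)$ and $\one^T\zeta_p(0)\le e^{-2\sigma}$. All of them hold for small $\eps$.
\end{proof}

The second result describes the effect of an amplifying gain.

\begin{proposition}\label{prop:no}
Assume that the pair $\tau\mapsto(L^0,L^1)(t_k+\tau)$, $\tau\in[0,1]$, is amplifying for every $k$.
\begin{enumerate}[(a)]
\item For $\Sigma_R$ with dwell-times $T,1,T,1,\dots$, $z(0)=\one$ and $\omega\equiv0$, the width is unbounded.
\item For $\Sigma_M$ with all dwell-times equal to $1$, the $L_1/\ell_1$-gain is at least $e^{3-2\sigma}$.
\end{enumerate}
\end{proposition}
\begin{proof}
On each flow interval, $e^{\sigma\tau}\col(z^0,z^1)$ solves \eqref{eq:twin}. The block $L^p$ only adds nonnegative terms to \eqref{eq:width}, so $\dot z_{p_0}\ge-z_{p_0}$ and $\dot z_p\ge\diag(\alpha)z_p$.

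(a) Suppose that $z_p\ge c\one$ at the start of an interval of length $T$. After the next jump, $z^0,z^1\ge ce^\sigma e^\beta$. One unit of time later, $z^0_N\ge ce^3$, and the following jump gives $z_p\ge ce^3\one$. The claim follows by induction.

(b) Let $z(0)=0$, $\omega(1)=1$ and $\omega(k)=0$ for $k>1$. We obtain in turn $z_p(t_1^+)=\one$, then $z^0(t_2^+),z^1(t_2^+)\ge e^{-\sigma}e^\beta$, and then $z_{p_0}(t_3^+)=z_N^0(t_3)\ge e^{3-2\sigma}$. Finally, $\dot z_{p_0}\ge-z_{p_0}$ implies that $\int_{t_3}^{t_4}z_{p_0}(t)\,dt+z_{p_0}(t_4)\ge z_{p_0}(t_3^+)$.
\end{proof}

\subsection{Range dwell-time result}

\begin{theorem}\label{th:range}
Fix a rational number $T\ge1$. Given a system \eqref{eq:sys} and a weight $M$ with rational entries, it is PSPACE-hard to distinguish between the following cases:
\begin{enumerate}[(a)]
\item The range dwell-time conditions hold with $\gamma=3$.
\item No observer \eqref{eq:obs} has a stabilizing gain under range dwell-time $[1,T]$, even if the gain may depend on all past and future impulse times.
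\end{enumerate}
This remains true when $A$ is triangular and Metzler, $J$, $E$ and $M$ have entries in $\{0,1\}$, and $C=[\,0\ \ I\ \ {-I}\,]$.
\end{theorem}
\begin{proof}
Deciding whether a quantified Boolean formula is true is PSPACE-complete \cite{Stockmeyer:73}. Apply Proposition \ref{prop:qbf} with $h=4$ and form $\Sigma_R$. This takes polynomial time, since $\Sigma_R$ involves $\beta$ and not $e^\beta$. If the formula is false, then (a) holds by Proposition \ref{prop:yes}. If it is true, then every pair is amplifying by Lemma \ref{lem:twin}, and (b) holds by Proposition \ref{prop:no}(a).
\end{proof}

Consider any test which accepts whenever the range dwell-time conditions are feasible, and which accepts only when some observer \eqref{eq:obs} has a stabilizing gain. Such a test separates (a) from (b). It is therefore PSPACE-hard, whatever Lyapunov functions it uses.

\begin{remark}
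The hard systems can be placed far from the boundary of feasibility. Use Proposition \ref{prop:qbf} with any $h\ge4$, and multiply $J$ by any $c\in[e^{-h/3},e^{h/3}]$. For a true formula, the lower bound on the width is multiplied by $c^2e^h>1$ every two jumps. For a false formula, multiply $\zeta^0,\zeta^1$ by $S$ and $\zeta_p$ by $cS$ in the proof of Proposition \ref{prop:yes}. Then \eqref{eq:jump} holds for small $\eps$ if $2c+6c^2Se^{-h}<3S$, which is true for large $S$. The conditions thus remain feasible for some $\gamma$.
\end{remark}

\subsection{Minimum dwell-time result}

\begin{theorem}\label{th:min}
Given a system \eqref{eq:sys} and a weight $M$ with rational entries, and an integer $\vartheta$ in binary, it is PSPACE-hard to distinguish between the following cases:
\begin{enumerate}[(a)]
\item The minimum dwell-time conditions hold with $\gamma=e^{-\vartheta}$.
\item Every observer \eqref{eq:obs} has an $L_1/\ell_1$-gain of at least $e^{3-\vartheta}$ under minimum dwell-time $1$.
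\end{enumerate}
In particular, computing $\log\gamma^*$ to within $1$ is PSPACE-hard. Here $\gamma^*$ may be either the infimum of $\gamma$ in the minimum dwell-time conditions or the infimum of the $L_1/\ell_1$-gains of the observers \eqref{eq:obs}.
\end{theorem}
\begin{proof}
We argue as for Theorem \ref{th:range}, using $\Sigma_M$, $\vartheta=2\sigma$ and Proposition \ref{prop:no}(b). Since the conditions bound the $L_1/\ell_1$-gain, both infima are at most $e^{-\vartheta}$ in case (a) and at least $e^{3-\vartheta}$ in case (b).
\end{proof}

The threshold $e^{-\vartheta}$ is extremely small in this reduction. Theorem \ref{th:min} is thus a statement about relative accuracy only.

\subsection{Oscillating gains and computational considerations}

We finally show, without any complexity-theoretic assumption, that the gain itself may have to be complicated. We say that a clock-dependent gain \emph{oscillates $q$ times} if it has two entries $l_0,l_1$ such that $|l_0|-|l_1|$ takes both a positive and a negative value in each of $q$ disjoint open subintervals of $[0,1]$.

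\begin{theorem}\label{th:osc}
Fix a rational number $T\ge1$. For every $m\ge2$, there are systems $\Sigma_R$ and $\Sigma_M$ with $O(m)$ states and $O(m^2)$-bit coefficients for which the following statements hold:
\begin{enumerate}[(a)]
\item $\Sigma_R$ satisfies the range dwell-time conditions with $\gamma=3$. Every stabilizing clock-dependent gain for $\Sigma_R$ oscillates $2^{m-2}$ times.
\item $\Sigma_M$ satisfies the minimum dwell-time conditions with $\gamma=e^{-2\sigma}$. Every clock-dependent gain for $\Sigma_M$ which achieves an $L_1/\ell_1$-gain of at most $20e^{-2\sigma}$ oscillates $2^{m-2}$ times.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{The network.} Apply Lemma \ref{lem:circuit} to the counter of Lemma \ref{lem:counter}, which has depth $P=2m$ and $6m$ operations. Take $h_P:=4(2^m+10)$ and then $W:=P2^m+h_0+7$. This is legitimate because $h_0$ does not depend on $W$. The sequences $c_0$ and $\bar c_0$ are carried with accuracy $(\delta,h_P)$, $\delta=1/28$, from slot $k_0=-h_0-7$, by signals that are at most $e^{h_0}$.

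Pass these two signals through gates $\mathsf{H}^-$ with level $h_P$ and delay $4\delta$, and call the outputs $f$ and $g$. They satisfy \eqref{eq:clean} for $s=c_0$ and $s=\bar c_0$, respectively, with $\bar h=2^m+8$. Add a state
\[
\dot v_i=\min\{f-v_i,\ g-v_i\},\qquad v_i(-W)=1,
\]
and assign the first form to $A^0$ and the second to $A^1$. Finally, pass $v_i$ through a gate $\mathsf{H}^-$ with level $5$ and delay $1/4$. For this last gate, Lemma \ref{lem:gates} is used with $1/4$ in place of $\delta$, which gives $h'=3$. As in Remark \ref{rem:net}, we obtain a network with $O(m)$ states and $O(m^2)$-bit data.

\emph{Its value is small.} In each slot, one of $c_0,\bar c_0$ vanishes. By \eqref{eq:clean}, $\min\{f,g\}\le e^{-\bar h}$ at all times after $k_0+1$. Since $v_i\le e^{h_0}$, we get $v_i(t)\le e^{-\bar h}+e^{-6}\le e^{-5}$ for $t\ge0$. The value is therefore at most $e^{-3}$, and Proposition \ref{prop:yes} gives both feasibility claims.

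\emph{A gain that does not oscillate is amplifying.} There are at least $2^{m-2}$ intervals $(3j,3j+3)$, $j\in\mathbb{Z}$, contained in $[0,2^m-1]$. By Proposition \ref{prop:no} and $e^3>20$, it is enough to prove that $(L^0,L^1)$ is amplifying whenever $|L^0_{ii}|-|L^1_{ii}|$ is nonpositive throughout, or nonnegative throughout, one of them. Here and below we use the time variable of Section \ref{sec:bool}, which only multiplies the gain by a positive constant.

Let $z$ be as in Lemma \ref{lem:twin} and put $\kappa_a:=|L^a_{ii}|$. From \eqref{eq:row} and $\underline z\ge v$, we get
\begin{equation}\label{eq:pair}
\dot z^0_i\ge f-z^0_i+\kappa_0(z^1_i-z^0_i),\qquad\dot z^1_i\ge g-z^1_i+\kappa_1(z^0_i-z^1_i).
\end{equation}
Suppose that $\kappa_0\le\kappa_1$ on $(3j,3j+3)$. Among these three slots, there is an odd slot $k$ followed by the even slot $k+1$. By \eqref{eq:clean}, $f$ is $\bar h$-high on $[k+6\delta,k+1-\delta]$ and $g$ is $\bar h$-high on $[k+1+6\delta,k+2-\delta]$. Both intervals have length $3/4$.

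Define $\psi:=\min\{z^0_i,(z^0_i+z^1_i)/2\}$. Where $z^0_i\le z^1_i$, the first inequality in \eqref{eq:pair} gives $\dot\psi\ge f-\psi$ almost everywhere. Where $z^0_i>z^1_i$, the average of the two inequalities gives
\[
\dot\psi\ge\tfrac12(f+g)-\psi+\tfrac12(\kappa_1-\kappa_0)(z^0_i-z^1_i).
\]
Hence $\dot\psi\ge f/2-\psi$ almost everywhere on $(3j,3j+3)$. Since $1-e^{-3/4}>1/2$, it follows that $\psi(k+1-\delta)\ge e^{\bar h}/4$. Consequently,
\[
z^0_i\ge\psi\ge\mu:=e^{\bar h-1}/4\qquad\text{on }[k+1-\delta,\ k+2-\delta].
\]
On $[k+1+6\delta,k+2-\delta]$, the second inequality in \eqref{eq:pair} then gives $\dot z^1_i\ge e^{\bar h}/2$ whenever $z^1_i\le\mu$. Thus $z^1_i$ reaches $\mu$ in this interval and does not fall below it again there. We conclude that $\underline z_i(k+2-\delta)\ge\mu$.

By Lemma \ref{lem:twin}, $\dot{\underline z}_i\ge-\underline z_i$. Therefore $\underline z_i\ge\mu e^{-2^m}\ge e^5$ on $[2^m-1,2^m-\frac12]$. By the same lemma and scalar comparison, $\underline z_N$ is at least the output of the last gate driven by $\underline z_i$. Lemma \ref{lem:gates}(c) now gives $z^0_N\ge\underline z_N\ge e^3$ at the final time, so the pair is amplifying.

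The case $\kappa_1\le\kappa_0$ is symmetric, with an even slot followed by an odd one.
\end{proof}

Since $A$ is triangular, the flow has no oscillatory mode. The oscillations arise because the gain must keep favouring whichever of two states has the narrower enclosure.

In \cite[Section 3.4]{Briat:18}, the conditions are made finite-dimensional by taking $X$ and $U$ piecewise linear or polynomial, with positivity certified in the polynomial case by Handelman's theorem or by sums of squares. The next result applies to all these methods.

\begin{corollary}
Suppose that one of the two feasible sets of conditions in Theorem \ref{th:osc} is solved by piecewise polynomial functions $X\succ0$ and $U$ with $Q$ pieces of degree at most $D$. Then $Q(4D+1)>2^{m-2}$. For $\Sigma_R$, this holds for every value of $\gamma$.
\end{corollary}
\begin{proof}
The gain $X^{-1}U$ oscillates $2^{m-2}$ times. Write the two entries involved as $u_0/\chi_0$ and $u_1/\chi_1$, where $\chi_0,\chi_1>0$ are diagonal entries of $X$. The function $u_0^2\chi_1^2-u_1^2\chi_0^2$ takes both signs in each of the $2^{m-2}$ intervals. At most $Q-1$ of them contain a breakpoint. Each of the others contains a root of a nonzero polynomial piece of degree at most $4D$. Hence $2^{m-2}\le Q-1+4DQ$.
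\end{proof}

This is compatible with the asymptotic exactness of the relaxations, which gives no bound on the required degree.

\section{Future works}

Among the improvements proposed in \cite{Briat:18}, splittings and Lyapunov functions of higher degree do not remove the obstructions found here. The proofs say nothing about changes of coordinates or about observers of higher order \cite{Mazenc:11,Dinh:25}, and it would be useful to know whether these allow a polynomial-time design under dwell-time constraints.

We have not proved a matching PSPACE upper bound, and we have not treated switched systems or the mere existence of an observer under minimum dwell-time. The hard systems also have rates that are exponentially large compared with the inverse of the dwell-time, so the complexity for moderately stiff systems remains to be determined.

\begin{thebibliography}{99}

\bibitem{Gouze:00}
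J.~L. Gouz\'e, A.~Rapaport, and M.~Z. Hadj-Sadok, ``Interval observers for uncertain biological systems,'' \emph{Ecological Modelling}, vol.~133, pp. 45--56, 2000.

\bibitem{Briat:16}
C.~Briat and M.~Khammash, ``Interval peak-to-peak observers for continuous- and discrete-time systems with persistent inputs and delays,'' \emph{Automatica}, vol.~74, pp. 206--213, 2016.

\bibitem{Cacace:15}
F.~Cacace, A.~Germani, and C.~Manes, ``A new approach to design interval observers for linear systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~60(6), pp. 1665--1670, 2015.

\bibitem{Raissi:18}
T.~Ra\"issi and D.~Efimov, ``Some recent results on the design and implementation of interval observers for uncertain systems,'' \emph{at - Automatisierungstechnik}, vol.~66(3), pp. 213--224, 2018.

\bibitem{Mazenc:11}
F.~Mazenc and O.~Bernard, ``Interval observers for linear time-invariant systems with disturbances,'' \emph{Automatica}, vol.~47, pp. 140--147, 2011.

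\bibitem{Dinh:25}
T.~N. Dinh and G.~Q.~B. Tran, ``Systematic interval observer design for linear systems,'' \emph{Automatica}, vol.~180, 112477, 2025.

\bibitem{Briat:17ifac}
C.~Briat and M.~Khammash, ``Simple interval observers for linear impulsive systems with applications to sampled-data and switched systems,'' in \emph{20th IFAC World Congress}, 2017, arXiv:1703.03950.

\bibitem{Briat:18}
C.~Briat, ``$L_1/\ell_1$-to-$L_1/\ell_1$ analysis of linear positive impulsive systems with application to the $L_1/\ell_1$-to-$L_1/\ell_1$ interval observation of linear impulsive and switched systems,'' arXiv:1801.03789, 2018.

\bibitem{Degue:21}
K.~H. Degue, D.~Efimov, J.~Le~Ny, and S.~Hirche, ``Design of interval observers for uncertain linear impulsive systems,'' in \emph{60th IEEE Conference on Decision and Control}, 2021, pp. 3990--3995.

\bibitem{Briat:17}
C.~Briat, ``Dwell-time stability and stabilization conditions for linear positive impulsive and switched systems,'' \emph{Nonlinear Analysis: Hybrid Systems}, vol.~24, pp. 198--226, 2017.

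\bibitem{Briat:18b}
C.~Briat, ``Stability and $L_1/\ell_1$-to-$L_1/\ell_1$ performance analysis of uncertain impulsive linear positive systems with applications to the interval observation of impulsive and switched systems with constant delays,'' arXiv:1802.00346, 2018.

\bibitem{Briat:20}
C.~Briat, ``Hybrid $L_\infty\times\ell_\infty$-performance analysis and control of linear time-varying impulsive and switched positive systems,'' arXiv:2005.01771, 2020.

\bibitem{Blondel:97}
V.~D. Blondel and J.~N. Tsitsiklis, ``NP-hardness of some linear control design problems,'' \emph{SIAM Journal on Control and Optimization}, vol.~35(6), pp. 2118--2127, 1997.

\bibitem{Ahmadi:16}
A.~A. Ahmadi and R.~M. Jungers, ``Lower bounds on complexity of Lyapunov functions for switched linear systems,'' arXiv:1504.03761, 2015.

\bibitem{Balaji:19}
N.~Balaji, S.~Kiefer, P.~Novotn\'y, G.~A. P\'erez, and M.~Shirmohammadi, ``On the complexity of value iteration,'' in \emph{46th International Colloquium on Automata, Languages, and Programming}, 2019.

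\bibitem{Majumdar:20}
R.~Majumdar, M.~Salamati, and S.~Soudjani, ``On decidability of time-bounded reachability in CTMDPs,'' in \emph{47th International Colloquium on Automata, Languages, and Programming}, 2020, arXiv:2006.05498.

\bibitem{Fearnley:20}
J.~Fearnley, R.~Ibsen-Jensen, and R.~Savani, ``One-clock priced timed games are PSPACE-hard,'' in \emph{35th ACM/IEEE Symposium on Logic in Computer Science}, 2020, arXiv:2001.04458.

\bibitem{Miller:68}
B.~L. Miller, ``Finite state continuous time Markov decision processes with a finite planning horizon,'' \emph{SIAM Journal on Control}, vol.~6(2), pp. 266--280, 1968.

\bibitem{Stockmeyer:73}
L.~J. Stockmeyer and A.~R. Meyer, ``Word problems requiring exponential time,'' in \emph{5th ACM Symposium on Theory of Computing}, 1973, pp. 1--9.

\end{thebibliography}

\end{document}
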